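# Near-Uniform Node Sampling in Large Networks: A Proof by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

The SampLayer algorithm of Ben-Eliezer, Eden, Oren and Fotakis draws random nodes from a network without running long random walks. Their main theorem says that the samples are nearly uniform whenever two preprocessed quantities, a size estimate and a rejection threshold, are accurate. We give a simpler proof, which compares a single most likely node to the average of its layer. It replaces the original estimates for each type of node by one chain of two inequalities, and it evaluates no normalizing constant. We recover both the pointwise bound and the total variation bound, the latter without its second-order error term.

## 1 Introduction

Many statistics of a large network, such as its order [10] and its average degree [5], are estimated from randomly chosen nodes. These estimates are only as reliable as the distribution of the nodes. It is therefore useful for a node sampler to come with a guarantee that is easy to verify.

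**Problem formulation.** We are given one node of a connected undirected graph $G=(V,E)$ on $n$ nodes, and may ask for the neighbor set $N(v)$ of any node $v$ seen so far. The goal is to output independent nodes from a distribution $p$ that is close to uniform. We measure closeness in two ways: by the largest probability $\max_v p(v)$, and by the total variation distance $\max_{S\subseteq V}\big(p(S)-|S|/n\big)$.

**SampLayer and its existing analysis.** Ben-Eliezer et al. [2] split the network into three layers. Two are stored explicitly. The third, the periphery, is accessed by rejection sampling. There are two sources of error: the size of the periphery is known only up to a factor $1\pm\delta$, and an $\varepsilon$-fraction of its nodes may be reached too rarely. The main theorem of [2] (Theorem 3.1, stated formally in Section A.4) bounds their combined effect by $\varepsilon+\delta+O((\varepsilon+\delta)^2)$.

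The proof in [2] estimates individual output probabilities. It first bounds the estimated network size. It then treats in turn the stored nodes, the easily reached peripheral nodes, and the remaining ones. For the second type, it normalizes the rejection loop and multiplies by the ratio of the estimated periphery size to the estimated network size. The errors in this ratio have to be tracked jointly, since bounding them separately turns $\delta$ into $2\delta$.

### 1.1 Our Contribution

We address the following question:

> *Can near-uniformity be proved without estimating the output probability of each type of node?*

**A proof by averaging.** It is enough to look at a most likely node. That node is tied with a $(1-\varepsilon)$-fraction of its layer, so the average probability in its layer is almost the maximum. The three layer averages agree up to a factor $1-\delta$, so the average over the whole network is also almost the maximum. But that average is exactly $1/n$.

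The argument is the same whichever layer contains the node. Each hypothesis is used once, and neither the estimated network size nor the normalization of the loop appears. The full proof is in Section 2.2. It uses no outside result, and it includes the check, left implicit in [2], that the computed scores are proportional to the true probabilities of reaching the nodes.

**The preprocessing estimates.** The main theorem takes the accuracy of preprocessing as a hypothesis. As a supplement, Appendix A shows that preprocessing achieves this accuracy, using one variance bound in place of the three concentration estimates in [2]. The main proof does not depend on the appendix.

### 1.2 Related Work

The query complexity of node sampling by random walks was studied by Chierichetti et al. [4]. The algorithm and the theorem considered here are due to Ben-Eliezer et al. [2], whose proof is the only earlier one we know of.

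Rejection sampling goes back to von Neumann [13]. Its output law when the acceptance probability is capped at one is also well known; see Tierney [12]. Eikema et al. [8] bound the resulting total variation error by the target mass of the capped points, which covers the error within the periphery. Block and Polyanskiy [3] and Shin et al. [11] study approximate rejection sampling with a limited number of proposals. Our final step, from a pointwise bound to total variation, is standard and appears for example in [11, Lemma 1].

Closest in spirit is the work on edge sampling by Eden and Rosenbaum [7] and Eden et al. [6], who deduce near-uniformity from the fact that any two outcomes have almost the same probability. That fact fails for SampLayer, where some nodes can be very unlikely. We compare layer averages instead.

## 2 Algorithm

### 2.1 Algorithm Description

We recall the two phases of SampLayer from [2].

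**Structural decomposition phase.** The algorithm selects a nonempty set $L_0\subseteq V$. How it does so will not matter. Let $L_i$ be the set of nodes at distance $i$ from $L_0$, and let $L_{\ge2}=V\setminus(L_0\cup L_1)$. The three *layers* are $L_0$, $L_1$ and $L_{\ge2}$. We assume $L_{\geq 2}\neq\emptyset$, since otherwise all nodes are stored and sampling is exact. For $u\in L_1$, set
$$d^-(u)=|N(u)\cap L_0|,\qquad d^+(u)=|N(u)\cap L_2|.$$

Let $G_{\ge2}$ be the graph induced on $L_{\ge2}$, with the edges inside $L_2$ removed. A node $v$ in a component $C$ of $G_{\ge2}$ has the *reachability score*
$$rs(v)=\frac1{|C|}\sum_{w\in C}\ \sum_{u\in N(w)\cap L_1}\frac{d^-(u)}{d^+(u)}. \tag{1}$$
Every component meets $L_2$ (follow a shortest path to $L_0$), so all scores are positive. The phase ends by computing an estimate $\bar\ell_{\ge2}$ of $|L_{\ge2}|$ and a *baseline reachability* $rs_0>0$.

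**Sampling phase.** Each sample is produced by the following procedure.

> **Sample**
>
> 1. Select one of $L_0,L_1,L_{\ge2}$, with probabilities in the ratio $|L_0|:|L_1|:\bar\ell_{\ge2}$.
> 2. For $L_0$ or $L_1$, return a uniform node of that layer.
> 3. For $L_{\ge2}$, repeat the following *trial* until a node is returned.
>    - (a) Draw a uniform edge between $L_0$ and $L_1$, with endpoint $u\in L_1$.
>    - (b) If $d^+(u)=0$, the trial fails. Otherwise draw a uniform $w\in N(u)\cap L_2$.
>    - (c) Explore the component $C$ of $w$ in $G_{\ge2}$, and *propose* a uniform $v\in C$.
>    - (d) Return $v$ with probability $\min\{1,\,rs_0/rs(v)\}$.

In [2], Step 3 is written as two nested loops. Both restart at (a), so the procedure is the same. Once preprocessing is fixed, different calls use fresh randomness and give independent samples.

### 2.2 Convergence to Uniformity

In asymptotic form, the main theorem of [2] reads as follows.

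**Theorem 2.1.** *Suppose that $\bar\ell_{\ge2}$ has relative error $o(1)$, and that $rs_0$ is an $o(1)$-percentile of the scores in $L_{\ge2}$. Then the total variation distance between the output of Sample and a uniform node is $o(1)$.*

We prove the quantitative version. Condition (ii) below is the sense in which $rs_0$ is an $\varepsilon$-percentile in [2].

**Theorem 2.2 (Theorem 2.1, formally stated).** *Let $0\le\varepsilon,\delta<1$, and suppose that*

- *(i) $(1-\delta)|L_{\ge2}|\le\bar\ell_{\ge2}\le(1+\delta)|L_{\ge2}|$;*
- *(ii) $rs(v)\ge rs_0$ for at least a $(1-\varepsilon)$-fraction of the nodes $v\in L_{\ge2}$.*

*Then the output distribution $p$ of Sample satisfies*
$$\max_{v\in V}p(v)\le\frac1{(1-\varepsilon)(1-\delta)\,n},$$
*and its total variation distance from uniform is at most $\varepsilon+\delta$.*

*Proof.* Let $m$ be the number of edges between $L_0$ and $L_1$. A trial makes a given sequence of choices $u,w,v$ with probability $\frac{d^-(u)}m\cdot\frac1{d^+(u)}\cdot\frac1{|C|}$. Summing over $u$ and $w$ as in (1), it proposes $v$ with probability $rs(v)/m$. It therefore returns $v$ with probability $\min\{rs(v),rs_0\}/m>0$. Trials are repeated independently until one succeeds, so on $L_{\ge2}$ the probability $p(v)$ is proportional to $\min\{rs(v),rs_0\}$. By (ii), and since $p$ is constant on $L_0$ and on $L_1$:

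> $(\ast)$ In each layer, at least a $(1-\varepsilon)$-fraction of the nodes are tied for the largest probability in that layer.

Write $\operatorname{avg}(S)=p(S)/|S|$, and let $L$ be a layer containing a most likely node. By Step 1, the three layer averages are in the ratio $1:1:t$, where $t=\bar\ell_{\ge2}/|L_{\ge2}|$. By (i), both $t$ and $1/t$ are at least $1-\delta$. Hence every layer has average at least $(1-\delta)\operatorname{avg}(L)$, and so does their union $V$. Together with $(\ast)$, this gives
$$\frac1n=\operatorname{avg}(V)\ \ge\ (1-\delta)\operatorname{avg}(L)\ \ge\ (1-\delta)(1-\varepsilon)\max_{v\in V}p(v),$$
which is the pointwise bound.

In particular, $p(v)-1/n\le(\varepsilon+\delta)\,p(v)$ for every $v$. Summing over any set $S$ gives $p(S)-|S|/n\le\varepsilon+\delta$. ∎

For $\varepsilon+\delta\le1/2$, the pointwise bound is at most $\big(1+\varepsilon+\delta+2(\varepsilon+\delta)^2\big)/n$, which is the form stated in [2]. Taking $\varepsilon,\delta=o(1)$ gives Theorem 2.1.

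## 3 Conclusions and open questions

The near-uniformity of SampLayer follows from two facts: most nodes of each layer are tied at the top, and the layers have almost equal averages. The graph enters only in establishing $(\ast)$, so the argument applies to any layered sampler with these two properties.

Our proof concerns the output distribution only, and leaves the query bounds of [2] unchanged. The preprocessing bound in Appendix A, like the one in [2], depends on the smallest score in the periphery. Theorem 2.2, in contrast, ignores the lowest $\varepsilon$-fraction of the scores. It would be interesting to know how far the preprocessing analysis can ignore them too.

## A Appendices

### A.1 Remaining procedures of SampLayer

We describe how [2] computes $\bar\ell_{\ge2}$ and $rs_0$. The algorithm draws $s_1$ independent uniform nodes of $L_1$. It also draws $s_{\ge2}$ independent nodes of $L_{\ge2}$, each by repeating Steps 3(a)–(c) until a node is proposed. As shown in Section 2.2, such a node equals $v$ with probability proportional to $rs(v)$. It is given the weight $1/rs(v)$. For $v\in L_{\ge2}$, write $d^-(v)=|N(v)\cap L_1|$.

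- **Size.** The estimate is $\bar\ell_{\ge2}=|L_1|\,D_1/D_2$. Here $D_1$ is the mean of $d^+$ over the first sample, and $D_2$ is the weighted mean of $d^-$ over the second.
- **Baseline at level $\theta$.** The value $rs_0$ is the least sampled score $r$ such that the samples of score at most $r$ carry at least a $\theta$-fraction of the total weight.

### A.2 Accuracy of the estimates

Both procedures use self-normalized importance sampling [9]. The following lemma is a relative-error form of the standard second-moment bound for that method; compare [1].

**Lemma A.1.** *Let $X$ be a finite set, let $r:X\to(0,\infty)$, and let $c$ be the ratio of the mean of $r$ to its minimum. Let $f:X\to[0,F]$ have mean $\mu>0$. Draw $x_1,\dots,x_s$ independently with probabilities proportional to $r$, and let $\hat\mu$ be the mean of the $f(x_i)$ with weights $1/r(x_i)$. Then, for $0<\eta\le1$,*
$$\Pr\big[\,|\hat\mu-\mu|\ge\eta\mu\,\big]\le\frac{2cF}{\eta^2\mu s}.$$

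*Proof.* Scale $r$ to have mean $1$. Then $x$ is drawn with probability $r(x)/|X|$, and $1/r\le c$. For $a=(1\pm\eta)\mu$, let $Y_i=(f(x_i)-a)/r(x_i)$. We have $\mathbb E[Y_i]=\mp\eta\mu$ and
$$\mathbb E[Y_i^2]\le\frac c{|X|}\sum_x(f(x)-a)^2=c\Big(\frac1{|X|}\sum_xf(x)^2-(1-\eta^2)\mu^2\Big)\le cF\mu.$$
The difference $\hat\mu-a$ has the same sign as $\sum_iY_i$. So each of the events $\hat\mu\ge(1+\eta)\mu$ and $\hat\mu\le(1-\eta)\mu$ forces the corresponding sum to deviate from its expectation by at least $s\eta\mu$. By Chebyshev's inequality, each has probability at most $cF/(\eta^2\mu s)$. ∎

Let $c_{rs}$ be the ratio of the mean score in $L_{\ge2}$ to the minimum score. Let $\kappa_1$ be the ratio of the maximum of $d^+$ on $L_1$ to its mean, and let $\kappa_2$ be the same ratio for $d^-$ on $L_{\ge2}$.

**Theorem A.2.** *Let $0<\varepsilon,\delta<1$. Suppose that the baseline is taken at level $\varepsilon/2$, and that*
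$$s_1\ge\frac{600\,\kappa_1}{\delta^2},\qquad s_{\ge2}\ge600\,c_{rs}\max\Big\{\frac{\kappa_2}{\delta^2},\frac1\varepsilon\Big\}.$$
*Then conditions (i) and (ii) of Theorem 2.2 both hold with probability at least $0.9$.*

*Proof.* Let $\mu_1$ be the mean of $d^+$ on $L_1$, and let $\mu_2$ be the mean of $d^-$ on $L_{\ge2}$. Counting the edges between these layers gives $|L_{\ge2}|=|L_1|\,\mu_1/\mu_2$. Apply Lemma A.1 with $\eta=\delta/3$ to $D_1$ (with constant $r$) and to $D_2$ (with $r=rs$). Except with probability at most $36/600$,
$$1-\delta\le\frac{1-\eta}{1+\eta}\le\frac{\bar\ell_{\ge2}}{|L_{\ge2}|}\le\frac{1+\eta}{1-\eta}\le1+\delta,$$
which is (i).

Let $r^*$ be the least score such that $rs(v)\le r^*$ for at least an $\varepsilon$-fraction of $L_{\ge2}$. By minimality, less than an $\varepsilon$-fraction has $rs(v)<r^*$. Apply the lemma with $\eta=1/2$ to the indicator of $rs(v)\le r^*$. Except with probability at most $8/600$, the samples of score at most $r^*$ carry more than an $\varepsilon/2$-fraction of the weight. In that case $rs_0\le r^*$, which gives (ii). The total failure probability is at most $44/600<0.1$. ∎
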